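\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\sB}{\mathcal{B}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{\Large A Short Proof of the Error Bound for Regression\\
with Measurement Error in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the inverse-weighted kernel estimator of Guha Niyogi and Dey for
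regression on a Banach-space-valued predictor observed with error. Their main
theorem bounds the pointwise error by a smoothing term, an inversion term and a
sampling term. We derive it from two mean--variance computations and a one-line
inequality between real numbers. The inequality bounds the truncated error of a
ratio linearly in the errors of its numerator and denominator, whatever the sign
or size of the denominator. The proof therefore needs no regularized population
target and no restriction to an event on which the denominator is large. It
gives the full theorem together with an explicit finite-sample moment bound. The
same inequality gives a short proof of the uniform convergence rate.
\end{abstract}

\noindent\textbf{Keywords:} errors in variables; inverse weighting; ratio
estimator; truncated loss

\section{Introduction}

Kernel regression estimates $m(x)=\E\{Y\mid X=x\}$ by a ratio of two sample
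averages, with weights that favor observations near $x$. When only a noisy
version $W=X+U$ of the predictor is recorded, these weights cannot be computed.
For a scalar predictor, \citet{fan1993} replace them by deconvolution weights.
For a predictor in a separable Banach space, \citet{gnd2026a} use an inverse
weight, that is, a function of $W$ whose conditional mean given $X$ is close to
the kernel weight. Their main result (Theorem~3.2 there) gives the pointwise
rate of the resulting estimator. A revised version of their paper states it for
general nonnegative kernels \citep[Theorem~3.1]{gnd2026b}.

Inverse weights may be negative, so the denominator of the estimator may be
arbitrarily close to zero. The original proof handles this by inserting a
regularized population ratio and splitting the error into three parts. It bounds
the denominator of that ratio from below, shows that the ratio is bounded,
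compares it with the error-free kernel target, and estimates the variance of a
score centered at it. It then divides by the empirical denominator, which is
shown to be large with high probability. The revised version sets up the same
decomposition \citep[Lemma~2.1]{gnd2026b}. Our purpose is to replace these
steps, each of which is elementary, by the single inequality
\begin{equation}\label{eq:intro}
\min\Big\{\Big|\frac ab-\theta\Big|,\ \tau\Big\}\le|a-\theta b|+\tau|b-1|,
\qquad \tau>0.
\end{equation}
No division by $b$ occurs on the right, so the inequality can be integrated over
the whole sample space.

The ingredients of \eqref{eq:intro} have a history. Studying a ratio through the
linear quantity $a-\theta b$ is the idea behind Fieller's intervals
\citep{fieller1954}, and in errors-in-variables regression \citet{kato2019}
center the score at the true regression value. Centering alone removes the
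regularized target, but it leaves the division by a random denominator. In
particle filtering and self-normalized importance sampling, that division is
avoided by multiplying the ratio by $1=b+(1-b)$
\citep{crisan2002,agapiou2017}. We borrow this device. In that literature the
ratio is bounded, because the weights are nonnegative and the test function is
bounded. \citet{doukhan2009} obtain moment bounds for unbounded responses, again
for nonnegative weights, and \citet{derumigny2019} obtain finite-sample
confidence intervals for ratios of means from Chebyshev's inequality. Our
observation is that the importance-sampling device, applied to the truncated
error, needs neither positivity nor boundedness. It therefore applies to inverse
weights.

Section~\ref{sec:method} describes the model and the estimator, and
Section~\ref{sec:results} states the inequality and the main theorem.
Section~\ref{sec:further}, which the main theorem does not use, treats uniform
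convergence and shows that the truncation cannot be dropped.
Section~\ref{sec:disc} contains a brief discussion. The proofs are collected in
the Appendix and rely on none of the results cited above.

\section{Methodology}
\label{sec:method}

We adopt the model of \citet{gnd2026a}. The predictor $X$ and the measurement
error $U$ take values in a real separable Banach space $(\sB,\|\cdot\|_\sB)$,
the response $Y$ is real with $\E Y^2<\infty$, and $U$ is independent of
$(X,Y)$. We fix a Borel function $m:\sB\to\bbR$ with $\E\{Y\mid X\}=m(X)$. The
sample $(Y_i,W_i)$, $1\le i\le n$, consists of independent copies of $(Y,W)$,
where $W=X+U$.

Fix $x\in\sB$, bandwidths $h_n\downarrow0$ and regularization parameters
$\lambda_n\downarrow0$. For a bounded Borel kernel $K$, put
$K_{h,x}(z)=K(\|z-x\|_\sB/h)$. The inverse weight $L_n=L_{\lambda_n,h_n,x}$ is a
nonrandom Borel function on $\sB$ such that $L_n(W)$ and $YL_n(W)$ are
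integrable. With $P_U$ the law of $U$, its residual $R_n$ is defined for
almost every value $z$ of $X$ by
\[
(\mathcal A_UL_n)(z):=\int_\sB L_n(z+u)\,P_U(du)=K_{h_n,x}(z)+R_n(z).
\]
Integrating out $U$ by Fubini's theorem, and then conditioning on $X$, gives
\begin{equation}\label{eq:means}
\begin{aligned}
\E\{L_n(W)\}&=\E\{(\mathcal A_UL_n)(X)\},\\
\E\{YL_n(W)\}&=\E\{Y(\mathcal A_UL_n)(X)\}=\E\{m(X)(\mathcal A_UL_n)(X)\},
\end{aligned}
\end{equation}
and all these expectations converge absolutely. The estimator is
\[
\widehat m_n(x)=\frac{\widehat N_n}{\widehat D_n},\qquad
\widehat N_n=\frac1n\sum_{i=1}^nY_iL_n(W_i),\qquad
\widehat D_n=\frac1n\sum_{i=1}^nL_n(W_i),
\]
with $\widehat m_n(x)=0$ when $\widehat D_n=0$.

\begin{notation}
Let $D_n=\E\{K_{h_n,x}(X)\}$. When $D_n>0$, the error-free kernel target and its
smoothing bias are
\[
m_{h_n}(x)=\frac{\E\{m(X)K_{h_n,x}(X)\}}{D_n},\qquad
\beta_n=|m_{h_n}(x)-m(x)|.
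\]
\end{notation}

\begin{notation}
The residual means and the variances are
\begin{align*}
r_{0n}&=\E\{R_n(X)\}, & r_{1n}&=\E\{m(X)R_n(X)\},\\
s_{0n}^2&=\Var\{L_n(W)\}, & s_{1n}^2&=\Var\{YL_n(W)\}.
\end{align*}
We combine them into the relative errors
\[
e_{jn}=\frac{|r_{jn}|}{D_n}+\frac{s_{jn}}{\sqrt n\,D_n},\qquad j\in\{0,1\}.
\]
We also write $u\wedge v=\min\{u,v\}$ and $\|Z\|_2=(\E Z^2)^{1/2}$.
\end{notation}

\section{Results}
\label{sec:results}

We first list the assumptions and explain where each is used.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The kernel $K:[0,\infty)\to[0,\infty)$ is bounded and Borel, and
vanishes outside $[0,1]$.

\item\label{A2} $D_n>0$ for all large $n$.

\item\label{A3} For some $\delta>0$, $\alpha\in(0,1]$ and $L_m<\infty$, we have
$|m(z)-m(x)|\le L_m\|z-x\|_\sB^\alpha$ on the ball $\|z-x\|_\sB\le\delta$.

\item\label{A4} $(|r_{0n}|+|r_{1n}|)/D_n\to0$.

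\item\label{A5} The variables $L_n(W)$ and $YL_n(W)$ are square integrable, and
$(s_{0n}+s_{1n})/(\sqrt n\,D_n)\to0$.
\end{enumerate}

These are the assumptions of \citet{gnd2026a}, except that their \ref{A3} also
requires $m(X)$ to be bounded, which we do not need. Assumptions \ref{A1} and
\ref{A3} bound the smoothing bias, and \ref{A2} allows us to normalize by $D_n$.
Assumptions \ref{A4} and \ref{A5} together say that $e_{0n}+e_{1n}\to0$. This
limit enters only in the last step of the proof.

The following lemma is \eqref{eq:intro}, extended to a vanishing denominator.

\begin{lemma}\label{lem:ratio}
Let $a,b,\theta\in\bbR$ and $\tau>0$. Let $T=a/b$ if $b\ne0$, and let $T$ be any
real number if $b=0$. Then
\[
|T-\theta|\wedge\tau\le|a-\theta b|+\tau|b-1|.
\]
\end{lemma}

Taking $L^2$ norms in the lemma gives part (i) of the next theorem. Markov's
inequality then gives part (ii), which is Theorem~3.2 of \citet{gnd2026a}.

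\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $n$ with $D_n>0$ and $s_{0n},s_{1n}<\infty$, and every $\tau>0$,
we have $\|\widehat D_n/D_n-1\|_2\le e_{0n}$ and
\begin{equation}\label{eq:risk}
\big\|\,|\widehat m_n(x)-m(x)|\wedge\tau\,\big\|_2
\le\beta_n+e_{1n}+\{|m(x)|+\tau\}\,e_{0n}.
\end{equation}

\item Under Assumptions \ref{A1}--\ref{A5},
\begin{equation}\label{eq:rate}
|\widehat m_n(x)-m(x)|
=O_\bbP\!\left(h_n^\alpha+\frac{|r_{0n}|+|r_{1n}|}{D_n}
+\frac{s_{0n}+s_{1n}}{\sqrt n\,D_n}\right).
\end{equation}
Furthermore, $\widehat m_n(x)\to m(x)$ in probability and
$\bbP\{\widehat D_n\ge D_n/2\}\to1$.
\end{enumerate}
\end{theorem}

The lower bound on $\widehat D_n$ is included because it is part of the original
statement. It plays no role in our derivation of \eqref{eq:rate}.

\begin{remark}[General kernels]\label{rem:general}
Theorem~3.1 of \citet{gnd2026b} allows any bounded nonnegative Borel function
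$K_{h_n,x}$, and replaces \ref{A1} and \ref{A3} by $\beta_n\to0$. It concludes
that $\widehat D_n/D_n\to1$ in probability and that the error is $O_\bbP(q_n)$
with $q_n=\beta_n+e_{0n}+e_{1n}$. The proof of part (i) uses neither the form
nor the sign of $K_{h_n,x}$, so it covers this version too. The first conclusion
follows from $e_{0n}\to0$. For the second, if $q_n>0$, then \eqref{eq:risk} with
$\tau=tq_n$ gives the tail bound \eqref{eq:tail} below with
$C=\max\{1,|m(x)|\}$. If $q_n=0$, then \eqref{eq:risk} shows that the error
vanishes almost surely.
\end{remark}

\section{Further developments}
\label{sec:further}

\subsection{Uniform convergence}

Lemma~\ref{lem:ratio} is deterministic, so we may take a supremum over $x$
before taking expectations. Let $\sX\subset\sB$. We now display the dependence
on $x$ and write $L_{n,x}$, $D_n(x)$, $\widehat N_n(x)$ and $\widehat D_n(x)$.

\begin{notation}
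Write $\bbP f=\E f(Y,W)$ and $\bbP_nf=n^{-1}\sum_{i=1}^nf(Y_i,W_i)$. Put
\begin{align*}
D_n^L(x)&=\E\{L_{n,x}(W)\}, & m_n^L(x)&=\E\{YL_{n,x}(W)\}/D_n^L(x),\\
f_{0,n,x}(y,w)&=L_{n,x}(w), & f_{1,n,x}(y,w)&=\{y-m_n^L(x)\}L_{n,x}(w),
\end{align*}
and $\rho_n=\sup_{x\in\sX}|m_n^L(x)-m_{h_n}(x)|$.
\end{notation}

The regularized target $m_n^L$ appears here because the uniform conditions of
\citet{gnd2026a} are phrased in terms of it. They require the following for all
large $n$ and for $j\in\{0,1\}$.

\begin{enumerate}[label=(U\arabic*)]
\item\label{U1} The set $\sX$ is nonempty and totally bounded, each $L_{n,x}$ is
an inverse weight as in Section~\ref{sec:method}, and the suprema and infima
over $\sX$ that we use are measurable.

\item\label{U2} Assumption \ref{A1} holds. At every $x\in\sX$, $D_n(x)>0$ and
\ref{A3} holds with the same $\delta$, $\alpha$ and $L_m$.

\item\label{U3} $d_n:=\inf_{x\in\sX}D_n^L(x)>0$.

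\item\label{U4} There are $v_{j,n},b_{j,n}>0$ such that
$\bbP|f_{j,n,x}-\bbP f_{j,n,x}|^k\le\frac{k!}{2}v_{j,n}^2b_{j,n}^{k-2}$ for all
$x\in\sX$ and all integers $k\ge2$.

\item\label{U5} There are $\gamma_j\in(0,1]$, $c_{j,n}>0$ and a function
$A_{j,n}\ge0$ of $(Y,W)$ with $\bbP A_{j,n}\le c_{j,n}$ such that, almost
surely, $|f_{j,n,x}-f_{j,n,z}|\le A_{j,n}\|x-z\|_\sB^{\gamma_j}$ for all
$x,z\in\sX$.

\item\label{U6} For some $\eta_n\downarrow0$, we have $a_{0n}/d_n\to0$. Here
$M_n$ is the least size of an $\eta_n$-net in $\sX$, $\ell_n=\log(2M_n)$, and
\[
a_{jn}=v_{j,n}\sqrt{\ell_n/n}+b_{j,n}\ell_n/n+c_{j,n}\eta_n^{\gamma_j}.
\]
\end{enumerate}

Conditions \ref{U4} and \ref{U5} take the place of the variance computation in
the pointwise proof. The next result is a finite-sample form of Theorem~4.3 of
\citet{gnd2026a}.

\begin{theorem}[Uniform rate]\label{thm:uniform}
Assume \ref{U1}--\ref{U6} and $\rho_n<\infty$. For all large $n$ and all $t>0$,
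we have $\sup_{x\in\sX}|m_n^L(x)-m(x)|\le\rho_n+L_mh_n^\alpha$ and
\begin{align}
\bbP\Big\{\sup_{x\in\sX}|\widehat m_n(x)-m(x)|
>\rho_n+L_mh_n^\alpha+t\,\frac{a_{1n}}{d_n}\Big\}
&\le\frac2t+\frac{2a_{0n}}{d_n},\label{eq:unif}\\
\bbP\Big\{\inf_{x\in\sX}\widehat D_n(x)<\frac{d_n}2\Big\}
&\le\frac{4a_{0n}}{d_n}.\label{eq:unif-den}
\end{align}
Hence the uniform error is $O_\bbP(\rho_n+h_n^\alpha+a_{1n}/d_n)$, and it tends
to zero in probability if this rate does.
\end{theorem}

\subsection{Necessity of truncation}

A ratio can have infinite mean when its denominator has positive density near
zero; see, for example, \citet{freedman2008}. This happens under
\ref{A1}--\ref{A5}, even for a bounded exact inverse weight. No finite bound is
therefore possible in \eqref{eq:risk} without the truncation.

\begin{example}
Take $\sB=\bbR$, $x=0$, $X\equiv0$, $m\equiv0$ and $K=\mathbf 1_{[0,1]}$. Let
$Y$ be standard normal, let $U$ be uniform on $[-2,2]$, and put
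$L_n(w)=(1+w)\mathbf 1\{|w|\le2\}$. Then $D_n=1$, $r_{0n}=r_{1n}=0$,
$s_{0n}^2=4/3$ and $s_{1n}^2=7/3$, so \ref{A1}--\ref{A5} hold. The variables
$V_i=L_n(W_i)$ are independent and uniform on $[-1,3]$. Conditioning on them
gives
\[
\E|\widehat m_n(0)-m(0)|
=\sqrt{\frac2\pi}\;\E\left\{\frac{(\sum_iV_i^2)^{1/2}}{|\sum_iV_i|}\right\}.
\]
This is infinite for every $n\ge2$. Indeed, near the interior point
$(\frac12,-\frac12,0,\dots,0)$ of $[-1,3]^n$, the numerator is bounded away from
zero and $1/|\sum_iv_i|$ is not integrable.
\end{example}

\section{Discussion}
\label{sec:disc}

The proof shows how little of the model the pointwise rate uses. The measurement
error enters only through the two means in \eqref{eq:means}, the norm of $\sB$
only through the smoothing bias, and the independence of the observations only
through the variances of two averages. The passage from these averages to their
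ratio is Lemma~\ref{lem:ratio}, which involves no probability. We have not
addressed the construction of weights with small $e_{0n}$ and $e_{1n}$, or the
distributional approximations needed for confidence intervals and bands. For
these we refer to \citet{gnd2026a,gnd2026b}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $u=|T-\theta|\wedge\tau$. Then $|b|u\le|a-\theta b|$: this is trivial if
$b=0$, and otherwise it follows from $b(T-\theta)=a-\theta b$. Since
$0\le u\le\tau$,
\[
u=bu+(1-b)u\le|a-\theta b|+\tau|b-1|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), put $\theta=m(x)$, $a=\widehat N_n/D_n$ and $b=\widehat D_n/D_n$. By
\eqref{eq:means} and the independence of the observations,
\[
\E a=m_{h_n}(x)+\frac{r_{1n}}{D_n},\quad
\Var a=\frac{s_{1n}^2}{nD_n^2},\qquad
\E b=1+\frac{r_{0n}}{D_n},\quad
\Var b=\frac{s_{0n}^2}{nD_n^2}.
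\]
Since $\|Z\|_2\le|\E Z|+(\Var Z)^{1/2}$, we get
$\|a-\theta\|_2\le\beta_n+e_{1n}$ and $\|b-1\|_2\le e_{0n}$. At every sample
point, Lemma~\ref{lem:ratio} gives
\[
|\widehat m_n(x)-\theta|\wedge\tau\le|a-\theta|+(|\theta|+\tau)|b-1|.
\]
Taking $L^2$ norms proves \eqref{eq:risk}.

For (ii), take $n$ so large that $D_n>0$ and $h_n\le\delta$. By \ref{A1},
$m_{h_n}(x)$ is a weighted average of the values of $m$ on the ball
$\|z-x\|_\sB\le h_n$, so \ref{A3} gives $\beta_n\le L_mh_n^\alpha$. Let
$q_n=h_n^\alpha+e_{0n}+e_{1n}$, which is the rate in \eqref{eq:rate}, and let
$C=\max\{1,L_m,|\theta|\}$. For $t>0$, Markov's inequality and part (i) with
$\tau=tq_n$ give
\begin{equation}\label{eq:tail}
\bbP\{|\widehat m_n(x)-m(x)|\ge tq_n\}\le\Big(\frac Ct+e_{0n}\Big)^2,
\qquad
\bbP\Big\{\widehat D_n<\frac{D_n}2\Big\}\le4e_{0n}^2.
\end{equation}
By \ref{A4} and \ref{A5}, $e_{0n}\le q_n\to0$, and all three assertions follow.
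\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By \ref{U2}, the bound $|m_{h_n}(x)-m(x)|\le L_mh_n^\alpha$ from the previous
proof holds on all of $\sX$ once $h_n\le\delta$. The triangle inequality then
gives the bound on $m_n^L-m$.

Let $\Delta_j=\sup_{x\in\sX}|(\bbP_n-\bbP)f_{j,n,x}|$, and let $G_j$ be the
corresponding maximum over an $\eta_n$-net of size $M_n$. We bound $\E G_j$ by
the standard exponential-moment argument \citep[Chapter~2]{boucheron2013}. If
$Z=f_{j,n,x}(Y,W)-\bbP f_{j,n,x}$ and $0<s\le1/(2b_{j,n})$, then \ref{U4} gives
\[
\E\exp(\pm sZ)\le1+\frac{s^2v_{j,n}^2}2\sum_{k\ge0}(sb_{j,n})^k
\le\exp(s^2v_{j,n}^2).
\]
Using Jensen's inequality, and then summing over the net and the two signs,
\[
\exp(ns\,\E G_j)\le\E\exp(nsG_j)\le2M_n\exp(ns^2v_{j,n}^2).
\]
Thus $\E G_j\le\ell_n/(ns)+sv_{j,n}^2$. The choice
$1/s=2b_{j,n}+v_{j,n}\sqrt{n/\ell_n}$ makes this at most
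$2v_{j,n}\sqrt{\ell_n/n}+2b_{j,n}\ell_n/n$. By \ref{U5},
$\Delta_j\le G_j+\eta_n^{\gamma_j}(\bbP_n+\bbP)A_{j,n}$ almost surely, and so
\[
\E\Delta_j\le2a_{jn},\qquad j\in\{0,1\}.
\]

Now apply Lemma~\ref{lem:ratio} with $a=\widehat N_n(x)/D_n^L(x)$,
$b=\widehat D_n(x)/D_n^L(x)$ and $\theta=m_n^L(x)$. We have
$|b-1|\le\Delta_0/d_n$, and $|a-\theta b|\le\Delta_1/d_n$ because
$\bbP f_{1,n,x}=0$. Taking the supremum over $x$ and then the expectation,
\[
\E\Big\{\tau\wedge\sup_{x\in\sX}|\widehat m_n(x)-m_n^L(x)|\Big\}
\le\frac{2a_{1n}+2\tau a_{0n}}{d_n}.
\]
Markov's inequality with $\tau=ta_{1n}/d_n$, together with the bound on
$m_n^L-m$, proves \eqref{eq:unif}. Finally,
$\inf_{x\in\sX}\widehat D_n(x)<d_n/2$ forces $\Delta_0>d_n/2$, so Markov's
inequality also gives \eqref{eq:unif-den}. The stated rate follows from
\eqref{eq:unif} and \ref{U6}.
\end{proof}

\end{document}
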